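# Convex Sums of Non-Convex Losses Are Harder Without Replacement: Nearly Tight Dimension-Free Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient methods usually visit the $n$ terms of a finite sum in passes, without replacement. We determine the cost of this practice, up to logarithmic factors, when the average is convex and the terms are $\ell$-smooth but possibly non-convex. The domain is a Euclidean ball of radius $D$, the dimension is unrestricted, and each term is queried at one point per pass.

For every $K\ge2$, the optimal error after $K$ passes is $\widetilde\Theta(\ell D^2/(n^{1/3}K^2))$. Charging $n$ gradients per pass, the complexity is $\widetilde\Theta(n+n^{5/6}\sqrt{\ell D^2/\epsilon})$. For strongly convex sums with condition number $\kappa$ it is $\widetilde\Theta(n+n^{5/6}\sqrt\kappa)$. Sampling with replacement achieves $n^{3/4}$ in place of $n^{5/6}$. The lower bounds hold for all randomized algorithms, even with unlimited memory and adaptively chosen orders. For a single pass with gradient deviations bounded by $G\in[\ell Dn^{-1/3},2\ell D]$, the optimal error is $\widetilde\Theta(GD/n^{1/3})$.

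## 1 Introduction

This paper studies the finite-sum problem

$$\min_{x\in\mathcal X} f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad \mathcal X=\{x\in\mathbb R^d:\|x\|\le D\},\tag{1}$$

where every $f_i$ is $\ell$-smooth and only the average $f$ is required to be convex. Such sums arise, for example, in eigenvector computation [5]. Under with-replacement sampling (WRS), they can be minimized with $\widetilde{\mathcal O}(n+n^{3/4}\sqrt{\ell D^2/\epsilon})$ gradients [3]. We ask what is possible under without-replacement sampling (WoRS).

**Motivation.** Zhou, Yuan and Feng [1] asked whether a method can use WoRS and still combine the convergence rate of full gradient descent with the low cost of stochastic gradients. Their convex results for hybrid SGD (HSGD), which uses growing mini-batches, assume convexity of $f$ alone. They leave three questions.

First, their single-pass complexity for convex problems is $\mathcal O(1/\epsilon^3)$, while SGD under WRS needs $\mathcal O(1/\epsilon^2)$. The gap could come from the analysis, from HSGD, or from WoRS itself.

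Second, their theory ends after one pass. Their multi-pass experiments allow sampling with replacement after that pass, and it is not clear whether this freedom is needed.

Third, under WoRS the iterate depends on which samples have been used. Lemma 1 of [1] applies, at this iterate, a variance bound proved for a fixed point. One would like to know whether the dependence does real harm, and whether a better algorithm can avoid it.

**Summary of contributions.** We show that the dependence has a polynomial cost which no algorithm avoids, however many passes it makes. Table 1 lists the rates.

*Table 1: Dimension-free bounds for problem (1), with one query per term in each pass. The notation $\widetilde\Theta$ hides logarithms of $n$, $K$, $\kappa$ and $\ell D^2/\epsilon$.*

| | WRS, known upper bound | WoRS, this paper |
|---|---|---|
| Complexity, $f$ convex | $\widetilde{\mathcal O}(n+n^{3/4}\sqrt{\ell D^2/\epsilon})$ | $\widetilde\Theta(n+n^{5/6}\sqrt{\ell D^2/\epsilon})$ |
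| Complexity, $f$ $\rho$-strongly convex, $\epsilon\le\rho D^2/4$ | $\widetilde{\mathcal O}(n+n^{3/4}\sqrt\kappa)$ | $\widetilde\Theta(n+n^{5/6}\sqrt\kappa)$ |
| Error after $n$ queries, $f$ convex, $\ell Dn^{-1/3}\le G\le2\ell D$ | $\mathcal O(GD/n^{1/2})$ | $\widetilde\Theta(GD/n^{1/3})$ |

The main result is the lower bound in Theorem 1. It allows the algorithm to choose its orders adaptively. The matching upper bounds use ordinary random reshuffling, so designing the orders gains at most logarithmic factors in the worst case. The last row shows that the exponent $3$ in [1] cannot be improved in a single-pass guarantee that is independent of $n$.

The hard instance uses non-convex components, and its dimension is exponential in a polynomial of $nK$. The lower bound does not cover methods such as SARAH, which evaluate a component at two new points in one visit.

**Related work.** Shamir [2] analyzed one WoRS pass for linear prediction. For convex smooth components, Liu [11] shows that random reshuffling is never slower than SGD. For a strongly convex average of non-convex components, Li [10] gives rates for reshuffled SGD after order $\kappa^2$ passes. Variance reduction under reshuffling is studied in [13, 14].

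The closest single-pass work is by Sherman, Koren and Mansour [6], who also assume convexity only of the sum. Their version of SGD without replacement stops the pass early and loses a factor of $\kappa$. Our upper bounds use the same early stopping, together with SVRG [21] and an accelerated proximal outer loop [22, 23].

Lower bounds for shuffling, such as [8, 9], concern SGD-type updates. The recent survey [7] notes that none of the bounds it collects applies to all algorithms with shuffled access. Without that access restriction, Zhou and Gu [4] prove $n^{3/4}$ lower bounds under average smoothness.

Our construction borrows the chain of Nesterov [15], and the flat regions and random rotations of [16, 17]. Comparison with a censored oracle is also an established device; see, for example, [20]. That an accurate estimate identifies its samples is the principle of fingerprinting codes [18, 19]. Koren et al. [12] use iterates that remember samples to defeat SGD on non-smooth losses. The new step here is to make *every* algorithm amplify such a record while the objective stays convex.

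## 2 Preliminaries

Throughout, $n\ge64$. The symbols $c,C$ denote positive absolute constants that may change between occurrences. Norms are Euclidean unless marked, $\Phi_{\mathcal X}$ is the projection onto $\mathcal X$, and $x^*$ is a minimizer of (1) with value $f^*$.

**Definition 1** (Smoothness and strong convexity). *A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz. It is $\rho$-strongly convex if subtracting $\frac\rho2\|x\|^2$ leaves it convex. For $f_i$ and $f$, these properties are required on $\mathcal X$. We write $\kappa=\ell/\rho$.*

The following assumption from [1] is used only in the single-pass upper bound.

**Assumption 1** (Bounded deviation). *For all $i$ and all $x\in\mathcal X$, $\|\nabla f_i(x)-\nabla f(x)\|\le G$.*

**Definition 2** (WoRS algorithm). *A query to the incremental first-order oracle (IFO) is a pair $(i,x)\in[n]\times\mathcal X$, and its answer is $(f_i(x),\nabla f_i(x))$. A $K$-pass WoRS algorithm makes $K\ge1$ consecutive passes, querying each index once per pass, and outputs $x^a\in\mathcal X$. The indices, points and output are arbitrary measurable functions of earlier answers and internal randomness. Its IFO complexity is $nK$.*

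An algorithm that stops partway through a pass is charged for the whole pass. The definition includes shuffled SGD, HSGD and SAGA. It also includes shuffled SVRG, since snapshot gradients can be stored.

## 3 Lower Bounds for All Algorithms under WoRS

### 3.1 A key lemma

Fix $\tau=900$ and an infinitely differentiable convex function $\phi$ with $\phi=0$ on $(-\infty,\tau]$ and $\phi'=1$ on $[\tau+1,\infty)$. Then

$$\phi\ge0,\qquad 0\le\phi'\le1,\qquad \phi(u)\ge u-\tau-1.\tag{2}$$

The hard objective is essentially a chain of links $\phi(a-a')$ between hidden coordinates. We divide it into blocks of logarithmic length and prevent any algorithm from crossing a new block in one pass.

To open a block, the algorithm must estimate a vector from about $n^{2/3}$ components. Its estimate determines a *label*, which identifies about $n^{2/3}$ indices already used in the pass. At points carrying that label, these components can supply the block's last link on their own, at a cost of $n/n^{2/3}$ in smoothness. The unused components then reveal nothing about the next block.

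The difficulty is that labels depend very sensitively on the estimate. A smooth function can therefore write them only at polynomially small amplitude. The labels must be amplified, and no linear combination of gradients may remove them.

For a finite label set $\Omega$, a subset $\mathcal A\subseteq\Omega$ and $\beta>0$, define the subspace

$$\mathcal W_\beta(\mathcal A)=\Big\{(a,y)\in\mathbb R\times\mathbb R^\Omega:\ y_\omega=0\text{ for }\omega\notin\mathcal A,\ \ \sum_\omega y_\omega=\beta a\Big\}.$$

In this subspace, progress $a$ always comes with label mass $\beta a$. The next lemma modifies a link so that it preserves this relation and passes it on with a larger $\beta$.

**Lemma 1.** *Let $\beta,\delta>0$ and $\beta'=\beta\sqrt{65/64}$. There is a function $\widetilde\phi$ of $z=(a,y)$ and $z'=(a',y')$ in $\mathbb R\times\mathbb R^\Omega$ with the following properties.*

*(a) It is $C$-Lipschitz and $C$-smooth, with $C$ independent of $\beta,\delta,\Omega$.*

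*(b) It equals $\phi(a-a')$ whenever $\|y\|_\infty,\|y'\|_\infty\le\delta$.*

*(c) Suppose $|y_\omega|,|y'_\omega|\le\delta$ for all $\omega\notin\mathcal A$, and*

$$\sum_{\omega\in\mathcal A}(y_\omega-\delta)\ge\beta(a-4),\qquad \sum_{\omega\in\mathcal A}(y'_\omega+\delta)\le\beta'(a'+4).\tag{3}$$

*Then $\nabla_z\widetilde\phi\in\mathcal W_\beta(\mathcal A)$ and $\nabla_{z'}\widetilde\phi\in\mathcal W_{\beta'}(\mathcal A)$.*

Appendix A contains the proof. The unused components will display $\widetilde\phi$, and the used ones will carry the difference $\phi-\widetilde\phi$. The amplification therefore cancels exactly in the average, which remains convex.

### 3.2 Strongly convex functions

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Given $n\ge64$, $K\ge1$ and $\ell,D>0$, set*

$$\rho_K=\frac{c\,\ell}{n^{1/3}K^2\log^2(nK)}.$$

*In some finite dimension there is a distribution over instances of (1) in which every $f_i$ is $\ell$-smooth, $f$ is $\rho_K$-strongly convex, and Assumption 1 holds with $G=2\ell D$. For every $K$-pass WoRS algorithm, with probability at least $3/4$ over the instance and the algorithm,*

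$$f(x^a)-f^*\ge\tfrac12\rho_KD^2.$$

The proof is in Appendix B. If $\rho\le\rho_K$, the instances are also $\rho$-strongly convex, and the expected error is at least $\frac38\rho D^2$. This gives the following bound.

**Corollary 1.** *Let $\epsilon\le\rho D^2/4$. A WoRS algorithm that achieves expected error $\epsilon$ on all $\rho$-strongly convex sums of $\ell$-smooth components, in all dimensions, has IFO complexity $\widetilde\Omega(n+n^{5/6}\sqrt\kappa)$.*

### 3.3 Non-strongly convex functions

**Corollary 2.** *Over convex sums of $\ell$-smooth components in unrestricted dimension, every $K$-pass WoRS algorithm has worst-case expected error at least*

$$\frac{c\,\ell D^2}{n^{1/3}K^2\log^2(nK)}.$$

*For $K=1$, under Assumption 1 with $0<G\le2\ell D$, the worst-case expected error is at least $cGD/(n^{1/3}\log^2n)$.*

The first statement is immediate from Theorem 1. For the second, apply that theorem with smoothness $G/(2D)\le\ell$.

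## 4 Matching Upper Bounds

The bias of WoRS is small near the beginning of a pass. Using about $n^{2/3}$ samples balances it against the sampling noise.

**Theorem 2.** *Suppose $f$ is convex, every $f_i$ is $\ell$-smooth, and Assumption 1 holds with $G>0$. Run projected SGD from $0$ on the first $m=\lfloor n^{2/3}\rfloor$ indices of a uniformly random permutation, with step-size $(\ell+G\sqrt m/D)^{-1}$. The average $x^a$ of the $m$ new iterates satisfies*

$$\mathbb E[f(x^a)-f^*]\le C\Big(\frac{GD}{n^{1/3}}+\frac{\ell D^2}{n^{2/3}}\Big).$$

See Appendix C.1 for the proof. When $\ell Dn^{-1/3}\le G\le2\ell D$, this matches Corollary 2. In that range, one pass can guarantee error $\epsilon$ precisely when $n\gtrsim(GD/\epsilon)^3$, up to logarithms.

For several passes we apply the same truncation to the proximal problems

$$\min_{x\in\mathcal X}\ f(x)+\frac\lambda2\|x-z\|^2,\qquad\lambda=64\,\ell n^{-1/3}.\tag{4}$$

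---

**Algorithm 1** Two passes for problem (4), when $n\ge2^{18}$

**Input:** $x^0\in\mathcal X$ and $z$. Set $\eta=1/(8\ell n^{1/3})$ and $m=\lceil n^{2/3}/8\rceil$.

1. Compute and store $\nabla f_i(x^0)$ for all $i$.
2. Draw a uniformly random permutation $i_0,\dots,i_{n-1}$. For $k=0,\dots,m-1$, set
$$g^k=\nabla f_{i_k}(x^k)-\nabla f_{i_k}(x^0)+\nabla f(x^0)+\lambda(x^k-z),\qquad x^{k+1}=\Phi_{\mathcal X}(x^k-\eta g^k).$$

**Output:** $x^m$.

---

**Theorem 3.** *Suppose $f$ is convex and every $f_i$ is $\ell$-smooth. For every $K\ge2$, there is a $K$-pass algorithm using random reshuffling with*

$$\mathbb E[f(x^a)-f^*]\le\frac{C\ell D^2\log^2(nK)}{n^{1/3}K^2}.$$

*If $f$ is $\rho$-strongly convex and $\epsilon\le\rho D^2$, then $C(1+n^{-1/6}\sqrt\kappa)\log^2(n\kappa\ell D^2/\epsilon)$ passes suffice for expected error $\epsilon$.*

The proof is in Appendix C.2. Multiplying the number of passes by $n$ and using Corollaries 1 and 2 gives the first two rows of Table 1.

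## 5 Conclusion

For convex sums of smooth, possibly non-convex components in unrestricted dimension, one query per component per pass costs $n^{5/6}$ where sampling with replacement costs $n^{3/4}$, up to logarithms. Growing batches, stored gradients, acceleration and designed orders cannot close this gap. We have not determined the exact logarithmic factors, the smallest dimension in which the gap appears, or the complexity with two new query points per visit.

## References

[1] P. Zhou, X.-T. Yuan and J. Feng. New insight into hybrid stochastic gradient descent: Beyond with-replacement sampling and convexity. NeurIPS, 2018.

[2] O. Shamir. Without-replacement sampling for stochastic gradient methods. NeurIPS, 2016.

[3] Z. Allen-Zhu. Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. arXiv:1802.03866.

[4] D. Zhou and Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. arXiv:1901.11224.

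[5] D. Garber, E. Hazan, C. Jin, S. Kakade, C. Musco, P. Netrapalli and A. Sidford. Faster eigenvector computation via shift-and-invert preconditioning. ICML, 2016.

[6] U. Sherman, T. Koren and Y. Mansour. Optimal rates for random order online optimization. arXiv:2106.15207.

[7] K. Emmanouilidis. Random reshuffling: General analysis and improved rates. arXiv:2612.42798.

[8] I. Safran and O. Shamir. How good is SGD with random shuffling? COLT, 2020.

[9] J. Cha, J. Lee and C. Yun. Tighter lower bounds for shuffling SGD: Random permutations and beyond. ICML, 2023.

[10] J. Li. Centered permutation prefixes for SGD with random reshuffling: Sharp rates, Hölder geometry, and composite proximal extensions. arXiv:2609.04578.

[11] Z. Liu. Random reshuffling dominates stochastic gradient descent. arXiv:2606.32005.

[12] T. Koren, R. Livni, Y. Mansour and U. Sherman. Benign underfitting of stochastic gradient descent. arXiv:2202.13361.

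[13] B. Ying, K. Yuan and A. H. Sayed. Variance-reduced stochastic learning under random reshuffling. arXiv:1708.01383.

[14] G. Malinovsky, A. Sailanbayev and P. Richtárik. Random reshuffling with variance reduction: New analysis and better rates. arXiv:2104.09342.

[15] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[16] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[17] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. arXiv:1710.11606.

[18] M. Bun, J. Ullman and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.

[19] M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. FOCS, 2014.

[20] Q. Zhou. Near-optimal complexity of finding approximate local minima of nonconvex finite sums. arXiv:2611.05807.

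[21] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.

[22] H. Lin, J. Mairal and Z. Harchaoui. A universal catalyst for first-order optimization. NeurIPS, 2015.

[23] M. Schmidt, N. Le Roux and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. NeurIPS, 2011.

## A Proof of Lemma 1

**Three auxiliary functions.** For $(\xi,\xi')\in\{(1,0),(1,1),(2,1)\}$, put

$$u=\xi a-\xi'a',\qquad Y=\xi\beta(y-\delta\mathbf 1)-\xi'\beta'(y'+\delta\mathbf 1).$$

For $k=1,2$, define

$$Q_k=\max\Big\{\sigma u+\langle p,Y\rangle-\frac k2\sigma^2-\frac{\beta^2}4\|p\|^2:\ p\in\mathbb R_+^\Omega,\ \sum_\omega p_\omega\le\sigma\Big\}.$$

In the variables $(\sigma,\beta p)$, the objective is $\frac12$-strongly concave. Its linear coefficient $(u,Y/\beta)$ is a $3$-Lipschitz affine function of $(z,z')$. Hence the maximizer $(\sigma_k,p_k)$ is unique, $Q_k$ is $C$-smooth, and

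$$\nabla_zQ_k=\xi(\sigma_k,\beta p_k),\qquad\nabla_{z'}Q_k=-\xi'(\sigma_k,\beta'p_k).\tag{5}$$

Also $p_{k,\omega}=0$ whenever $Y_\omega\le0$.

Let $R=4(Q_1-Q_2)$. Substituting each maximizer into the other problem gives $2\sigma_2^2\le R\le2\sigma_1^2$. Increasing $\sigma$ preserves feasibility, so $\sigma_2\ge u_+/2$. Thus $q=\sqrt R$ satisfies

$$u_+/\sqrt2\le q\le\sqrt2\,\sigma_1.\tag{6}$$

If $Y\le0$, then $Q_k=u_+^2/(2k)$ and $q=u_+$. Since $R$ is nonnegative and $C$-smooth, $\|\nabla R\|\le C\sqrt R$. It follows that $q$ is $C$-Lipschitz, and is $C$-smooth near any point where $q>1$.

Call $q$ *slack* at a point if $\sum_\omega p_{k,\omega}<\sigma_k$ for some $k$. That maximizer also solves the problem without the sum constraint, so it equals $(u/k,\,2Y_+/\beta^2)$. Consequently $(u,\,2Y_+/\beta^2)$ is feasible, and $\sigma_1=u$. Slackness therefore implies

$$0\le\frac1{\beta^2}\sum_\omega(Y_\omega)_+<\frac u2,\qquad q\le\sqrt2\,u.\tag{7}$$

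Write $q_1,q_2,q_3$ for the functions given by $(1,0),(1,1),(2,1)$, and let $\bar q=\max(q_1,q_2)$.

**The link.** Choose an infinitely differentiable $h:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Choose an infinitely differentiable nondecreasing $g$ with $|g|\le3$ and $g(s)=s-1$ on $[1,3]$, constant on $(-\infty,\frac12]$ and on $[4,\infty)$. Define

$$\Psi=h\Big(\frac{q_2}{q_1}\Big)\,q_1\,g\Big(\frac{q_3}{q_1}\Big)+\Big(1-h\Big(\frac{q_2}{q_1}\Big)\Big)q_2,\qquad\widetilde\phi=\phi(\Psi),$$

with $\Psi=q_2$ when $q_1=0$. We use two observations.

*(O1)* We have $|\Psi|\le3\bar q$. So $\widetilde\phi$ vanishes near any point with $\bar q<300$.

*(O2)* If $q_j<\bar q/4$, then $\Psi$ is locally independent of $q_j$. For $j=1$, locally $h=0$. For $j=2$, locally $h=1$. For $j=3$, either $q_2>2q_1$ and locally $h=0$, or $q_3/q_1<1/2$ and $g$ is locally constant.

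**Proof of (a).** Where $\bar q\ge300$, the first and second derivatives of $\Psi$ in $(q_1,q_2,q_3)$ are bounded by an absolute constant. By (O2), only functions with $q_j\ge75$ matter there, and these are locally $C$-Lipschitz and $C$-smooth. Together with (O1), this gives uniform local bounds everywhere, and hence global bounds.

**Proof of (b).** Here $Y\le0$ in all three problems. With $\Delta=a-a'$, we have $(q_1,q_2,q_3)=(a_+,\Delta_+,(a+\Delta)_+)$. If $\Delta\le0$, then $q_2=0$ and $q_3\le q_1$, so $\Psi\le0$ and both links vanish. If $\Delta>0$, then either $\Psi=q_2$ directly, or $0<\Delta<2a$ and $q_1g(q_3/q_1)=\Delta$. In both cases $\Psi=\Delta$.

**Proof of (c).** By (O1), assume $\bar q\ge300$. For each of the three problems, (3) gives

$$\frac1{\beta^2}\sum_\omega(Y_\omega)_+\ge\xi(a-4)-\frac{65}{64}\xi'(a'+4)\ge u-\frac{\xi'a'}{64}-13.$$

Suppose $q_j$ is slack. Then $u>0$, so $\xi'a'<\xi a\le2a_+$, and (7) yields $u<a_+/16+26$. By (6), $a_+\le\sqrt2\,\bar q$. Hence

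$$q_j\le\sqrt2\,u<\bar q/8+37<\bar q/4.$$

By (O2), slack functions do not contribute to $\nabla\widetilde\phi$. For the others, $\sum_\omega p_{k,\omega}=\sigma_k$ for both $k$. Moreover $p_k$ is supported on $\mathcal A$, because $Y_\omega\le0$ outside $\mathcal A$. Their gradients (5) therefore lie in the required subspaces, and so does every linear combination of them. $\square$

## B Proof of Theorem 1

### B.1 Three auxiliary lemmas

The first lemma distributes the difference between a true link and a modified link among selected components.

Let each coordinate of a vector $y$ carry a label $\omega$, and let each label have a set $\mathcal S_\omega\subset[n]$ of size $m$. Put $M(y)=\sum_l(|y_l|-\delta)_+^2$. Let $M_i(y)$ be the part of this sum over coordinates whose label satisfies $i\in\mathcal S_\omega$.

**Lemma 2.** *Suppose $\widetilde\phi(a,a',y)$ is $C$-Lipschitz and $C$-smooth, and equals $\phi(a-a')$ when $\|y\|_\infty\le\delta$. Define the corrections*

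$$\Gamma_i=\frac nm\,\frac{M_i}{M}\,\big(\phi(a-a')-\widetilde\phi\big),$$

*with $\Gamma_i=0$ where $M=0$. Then $\widetilde\phi+\frac1n\sum_i\Gamma_i=\phi(a-a')$. Each $\Gamma_i$ is $(Cn/m)$-Lipschitz and $(Cn/m)$-smooth. It vanishes near any point where all coordinates counted in $M_i$ have absolute value less than $\delta$.*

*Proof.* The identity follows from $\sum_iM_i=mM$, and the last statement is immediate.

Let $e=\sqrt M$, which is the distance from $y$ to the cube $\{\|y\|_\infty\le\delta\}$. The difference $\Delta=\phi(a-a')-\widetilde\phi$ vanishes on that cube. So does its gradient, by continuity from the interior. Thus

$$|\Delta|\le C\min(e,e^2),\qquad\|\nabla\Delta\|\le C\min(1,e).$$

Where $e>0$, the ratio $M_i/M$ lies in $[0,1]$. Its gradient has norm at most $C/e$ and is locally $(C/e^2)$-Lipschitz. By the product rule, $\|\nabla\Gamma_i\|\le C(n/m)\min(1,e)$, and $\nabla\Gamma_i$ is locally $(Cn/m)$-Lipschitz there. Both $\Gamma_i$ and its gradient tend to zero with $e$, so the bounds extend across the boundary of the cube. $\square$

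The second lemma supplies the labels.

**Lemma 3.** *On $\mathbb R^d$ there is a locally finite smooth partition of unity $(\pi_\omega)$, indexed by points $\omega\in\mathbb R^d$, with these properties. At most $d+1$ of the functions are nonzero at any point. If $\pi_\omega(w)\ne0$, then $\|w-\omega\|\le1/(2n)$. The map $w\mapsto\pi(w)$ has first and second derivatives bounded by $(nd)^C$.*

*Proof.* Take $d+1$ grids of cubes of side $s=1/(n\sqrt d)$, shifted by $\frac{ls}{d+1}\mathbf 1$ for $l=0,\dots,d$. Index the cubes by their centers. Each coordinate of $w$ is at distance less than $s/(2d+2)$ from a face for at most one shift. So for some shift, $w$ is at least that far from all faces of its cube.

Give each cube a product of one-dimensional smooth cutoffs, supported in its interior and equal to $1$ at that distance from the faces. The sum of these functions lies in $[1,d+1]$. Dividing by the sum gives the partition, and the product and quotient rules give the derivative bounds. $\square$

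The third lemma is a version of the usual random rotation argument [16, 17].

**Lemma 4.** *Let $U\in\mathbb R^{d\times p}$ be uniformly random with orthonormal columns, where $d>2N$. In round $j\le N$, a procedure with independent randomness chooses $x_j\in\mathbb R^d$ and learns $U^\top x_j$. It then chooses $g_j\in\mathbb R^p$ and learns $Ug_j$. Let $0<\varepsilon\le1$. With probability at least $1-4Np/(\varepsilon^2(d-2N))$,*

$$\operatorname{dist}\big(U^\top x,\operatorname{span}(g_1,\dots,g_{j-1})\big)\le\varepsilon\|x\|$$

*for all $j\le N$ and all $x\in\operatorname{span}(x_1,\dots,x_j)$.*

*Proof.* Let $E_j=\operatorname{span}\{x_l,Ug_l:l<j\}$. Let $e_j$ be the normalized component of $x_j$ orthogonal to $E_j$, or zero if that component vanishes.

An orthogonal map $O$ fixing $E_j$ pointwise satisfies $(OU)^\top x_l=U^\top x_l$ and $OUg_l=Ug_l$ for $l<j$. The conditional law of $U$ given the history is therefore invariant under $U\mapsto OU$. Averaging over such $O$ gives $\mathbb E\|U^\top e_j\|^2\le p/(d-2N)$. By Markov's inequality, with the stated probability,

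$$\sum_j\|U^\top e_j\|^2\le\varepsilon^2/4.$$

The nonzero $e_j$ are orthonormal, so then $\|U^\top e\|\le\varepsilon\|e\|/2$ for every $e$ in their span.

By induction on $j$, every $x$ in the statement can be written as $Ug+e$, with $g\in\operatorname{span}(g_1,\dots,g_{j-1})$ and $e\in\operatorname{span}(e_1,\dots,e_j)$. Now $\|x\|\ge\|(I-UU^\top)e\|\ge\|e\|/2$. Hence $\|U^\top x-g\|=\|U^\top e\|\le\varepsilon\|x\|$. $\square$

### B.2 The hard instance

We work on a ball of radius $D_0$ and rescale at the end.

**Parameters.** For an integer $H\ge1$ fixed below, set

$$B=4K,\qquad T=B(H+1)+1,\qquad N=nK+1,\qquad m=\lfloor n^{2/3}\rfloor\le n/4,$$

$$D_0^2=2\tau^2T^3,\qquad\mu=\frac1{4\tau T^2},\qquad\varepsilon=\frac1{2nD_0}.$$

Write $d(p,\varepsilon)=2N+\lceil48BNp/\varepsilon^2\rceil$. In this dimension, Lemma 4 fails with probability at most $1/(12B)$. Put

$$d_1=d(1,\varepsilon),\qquad d_2=d((n+1)d_1,\varepsilon),\qquad J=n(d_2+1).$$

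Apply Lemma 3 in $\mathbb R^{d_2}$, and let $\Omega$ be the finite set of labels whose supports meet the ball of radius $D_0$. For a sufficiently large absolute constant $C_1$, set

$$\beta_t=(nd_2D_0)^{-C_1}(65/64)^{t/2},\qquad\delta=\beta_0/J,\qquad d_3=d\Big(H(1+|\Omega|),\frac{\delta}{2D_0}\Big).$$

The ratio $\sqrt J/\beta_0$ is bounded by a fixed polynomial in $nKH$. We can therefore choose $H=\lceil C\log(nK)\rceil$ so that

$$\beta_H\ge\sqrt J.\tag{8}$$

**Variables.** The point $x$ consists of blocks $(s_b,w_b,v_b)\in\mathbb R^{d_1}\times\mathbb R^{d_2}\times\mathbb R^{d_3}$, for $b=1,\dots,B$. For each block, draw independently and uniformly:

- a unit vector $\nu_b\in\mathbb R^{d_1}$;
- a matrix $U_b=[U_{b,0},\dots,U_{b,n}]$ with orthonormal columns, where $U_{b,l}\in\mathbb R^{d_2\times d_1}$;
- a matrix $V_b\in\mathbb R^{d_3\times H(1+|\Omega|)}$ with orthonormal columns.

Let $\bar U_b=\frac1n\sum_{i=1}^nU_{b,i}$, and define

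$$c_b=\langle\nu_b,s_b\rangle,\qquad r_b=w_b-U_{b,0}s_b,\qquad(z_{b,1},\dots,z_{b,H})=V_b^\top v_b,$$

where $z_{b,t}=(a_{b,t},y_{b,t})\in\mathbb R\times\mathbb R^\Omega$. Set $a_{b,H+1}=c_{b+1}$ and $c_{B+1}=0$.

Level zero, $z_{b,0}=(a_{b,0},y_{b,0})$, is computed from $s_b$ and $w_b$. With $\gamma(r)=2\sqrt{1+\|r\|^2}-2$, let

$$a_{b,0}=c_b-\gamma(r_b),\qquad y_{b,0}=\beta_0\,\phi(a_{b,0}+\tau-2)\,\pi(w_b).$$

By (2), on the ball,

$$y_{b,0}=0\ \text{ if }a_{b,0}\le2,\qquad\sum_\omega(y_{b,0})_\omega\ge\beta_0(a_{b,0}-3).\tag{9}$$

We choose $C_1$ so that $x\mapsto z_{b,0}$ has first and second derivatives bounded by an absolute constant on the ball. Lemma 3 allows this.

For $\omega\in\Omega$, let $\mathcal S_{b,\omega}$ contain the $m$ indices $i\in[n]$ with the largest scores $\langle U_{b,i}\nu_b,\omega\rangle$, with ties broken by index.

**Components.** For $0\le t<H$, let $\widetilde\phi_{b,t}$ be the function from Lemma 1 with $\beta=\beta_t$, evaluated at $(z_{b,t},z_{b,t+1})$. The last link of the block is modified to

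$$\widetilde\phi_{b,H}=\phi\Big(a_{b,H}-c_{b+1}+1-\sqrt{1+M(y_{b,H})}\Big).$$

All these functions satisfy the hypotheses of Lemma 2. The label vector is $(y_{b,t},y_{b,t+1})$ for $t<H$, and $y_{b,H}$ for $t=H$. Let $\Gamma_{b,t,i}$ be the corrections formed with the sets $\mathcal S_{b,\omega}$.

Regard $\widetilde\phi_{b,0}$ as a function of $\|r_b\|^2$, holding $c_b$, $\pi(w_b)$ and $z_{b,1}$ fixed. By Lemma 1(a), its derivative is bounded by an absolute constant. Fix an absolute constant $C_0\ge2$ that is at least twice this bound, and put $\Lambda=32C_0\sqrt m$. The components are

$$F_i(x)=\frac\mu2\|x\|^2+\phi(\tau T-c_1)+\sum_{b=1}^B\Big[\frac{C_0}2\|r_b\|^2-\Lambda\langle w_b,(U_{b,i}-\bar U_b)s_b\rangle+\sum_{t=0}^H\big(\widetilde\phi_{b,t}+\Gamma_{b,t,i}\big)\Big].$$

By Lemma 2, their average is

$$F(x)=\frac\mu2\|x\|^2+\phi(\tau T-c_1)+\sum_{b=1}^B\Big[\frac{C_0}2\|r_b\|^2+\sum_{t=0}^H\phi(a_{b,t}-a_{b,t+1})\Big].\tag{10}$$

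**Lemma 5.** *On the ball of radius $D_0$, the following hold.*

*(a) $F$ is $\mu$-strongly convex and $C$-smooth.*

*(b) Every $F_i$ is $\ell_0$-smooth with $\ell_0=Cn^{1/3}$, and $\|\nabla F_i-\nabla F\|\le2\ell_0D_0$.*

*(c) If $|c_{K+1}|\le1$, then $F(x)-\min F\ge\mu D_0^2/2$.*

*Proof.* (a) The links with $t\ge1$ are convex functions of linear forms. For $t=0$, we have $0\le\phi'\le1$ and $\nabla^2\gamma\preceq2I$. So $\phi(c_b-\gamma(r_b)-a_{b,1})+\frac{C_0}2\|r_b\|^2$ is convex in $(c_b,r_b,a_{b,1})$, which is linear in $x$.

Each term of (10) is $C$-smooth. Apart from the first, each involves a bounded number of the mutually orthogonal groups of variables $s_b$, $w_b$ and $z_{b,t}$, $t\ge1$. Each group appears in a bounded number of terms. Hence $F$ is $C$-smooth.

(b) Each modified link with its correction is $(Cn/m)$-Lipschitz and $(Cn/m)$-smooth. Composition with $x\mapsto z_{b,0}$ preserves these bounds up to a constant. The bilinear terms are $\Lambda$-smooth. The same counting gives smoothness $C(n/m+\Lambda)\le Cn^{1/3}$. At the origin, the corrections and bilinear terms have zero gradient, so $\nabla F_i(0)=\nabla F(0)$. The deviation bound follows.

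(c) There are $T$ links between the value $\tau T$ and $c_{B+1}=0$. Let the chain coordinates decrease by $\tau$ across each link. Take $s_b=c_b\nu_b$, $w_b=U_{b,0}s_b$, and $v_b$ in the range of $V_b$ with zero label coordinates. This point has squared norm at most $2T(\tau T)^2=D_0^2$, and all links in (10) vanish. Hence

$$\min F\le\mu D_0^2/2=\tau T/4.$$

There are $(T+3)/4$ links before $c_{K+1}$. Apply (2) to them and use $\gamma(r)\le\|r\|^2\le\frac{C_0}2\|r\|^2$. The sum telescopes, and all other terms of (10) are nonnegative. If $|c_{K+1}|\le1$, then

$$F(x)\ge\tau T-1-(\tau+1)\frac{T+3}4\ge\frac{\tau T}2.\qquad\square$$

### B.3 Each pass opens at most one block

Fix a $K$-pass algorithm. Define a *reference run*, using the same randomness, in which the oracle during pass $k$ omits all corrections $\Gamma_{b,t,i}$ with $b\ge k$.

During passes $1,\dots,\min(b,K)$, the reference oracle does not use the sets $\mathcal S_{b,\omega}$. Since

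$$\|r_b\|^2=\|w_b\|^2-2\langle U_{b,0}^\top w_b,s_b\rangle+\|s_b\|^2,$$

its functions depend on $\nu_b$, $U_b$ and $V_b$ only through $\nu_b^\top s_b$, $U_b^\top w_b$ and $V_b^\top v_b$.

Condition on all the random matrices except one of these three. The run during those passes can then be simulated in the game of Lemma 4, with $g_j$ equal to the partial gradient with respect to the corresponding hidden coordinates. For $b>K$, include the output as a last point.

Use accuracy $\varepsilon$ for $\nu_b$ and $U_b$, and accuracy $\delta/(2D_0)$ for $V_b$. By a union bound, all $3B$ conclusions hold on an event $\mathcal E$ of probability at least $3/4$. The rest of the argument is deterministic.

**Lemma 6.** *Assume $\mathcal E$, and suppose the partial derivative with respect to $c_b$ was zero at every reference query before pass $b$. Consider a query in pass $b$ with $(y_{b,0})_\omega\ne0$. Then every index in $\mathcal S_{b,\omega}$ was queried strictly earlier in that pass.*

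*Proof.* Drop the subscript $b$. At a reference query to index $i$ in the first $b$ passes, the partial gradient with respect to $(U_l^\top w)_{l=0}^n$ is

$$-\Big(\theta s,\ \big(\Lambda(\mathbf 1\{l=i\}-\tfrac1n)\,s\big)_{l=1}^n\Big).\tag{11}$$

Here $s$ is the value at that query, and $\theta\in[0,2C_0]$ by the choice of $C_0$.

Let $X$ be the span of the vectors $s$ queried before pass $b$, and let $\nu'$ be the projection of $\nu$ onto $X^\perp$. Lemma 4 for $\nu$ gives $\|\nu-\nu'\|\le\varepsilon$.

At the present query, put $\zeta_l=\langle U_l\nu,w\rangle$ for $l=0,\dots,n$. Lemma 4 for $U$ places $U^\top w$ within $\varepsilon D_0$ of the span of the earlier vectors (11). Take the inner product of each of its $n+1$ parts with $\nu'$. The vectors from earlier passes contribute zero. In the present pass, each index has contributed at most one vector. Therefore

$$\Big\|\zeta-\Big(\sum_i\theta_i\alpha_i,\ \Lambda(\alpha-\bar\alpha\mathbf 1)\Big)\Big\|\le2\varepsilon D_0=\frac1n.\tag{12}$$

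Here $\alpha\in\mathbb R^n$ is supported on the indices queried earlier in this pass, $\bar\alpha$ is its mean, and $\theta_i\in[0,2C_0]$.

By (9), $a_0>2$. Writing $\chi=\langle\nu,s\rangle$, this gives $\chi>2$ and $\|r\|<\chi/2$. Since $w=U_0s+r$, we get $\zeta_0\ge\chi/2$ and $\|(\zeta_1,\dots,\zeta_n)\|\le\chi/2$. Then (12) yields

$$P:=\sum_i(\alpha_i)_+\ge\frac{\chi}{8C_0},\qquad\|\alpha-\bar\alpha\mathbf 1\|\le\frac\chi\Lambda.$$

Since $\bar\alpha\le P/n$, any $m$ coordinates contribute at most $\sqrt m\,\chi/\Lambda+mP/n\le P/2$ to $P$. The $m$-th largest coordinate of $\alpha$ is therefore at least $P/(2n)$. Thus at least $m$ indices satisfy

$$\Lambda\alpha_i\ge2\sqrt m\,\chi/n\ge4/n.$$

An index $i'$ not yet queried in this pass has $\alpha_{i'}=0$. By (12), each of those $m$ indices has $\zeta_i\ge\zeta_{i'}+2/n$. Replacing $w$ by $\omega$ changes each score by at most $1/(2n)$. Hence $i'\notin\mathcal S_{b,\omega}$. $\square$

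For a query in pass $k$, let $\mathcal A$ be the set of labels with $(y_{k,0})_\omega\ne0$ at this or an earlier query of the pass. This set only grows during the pass, and $|\mathcal A|\le J$ by Lemma 3.

**Lemma 7.** *On $\mathcal E$, every reference query $(i,x)$ in pass $k$ has the following properties.*

*(i) For $b>k$, the partial gradients with respect to $c_b$ and $z_{b,1},\dots,z_{b,H}$ are zero.*

*(ii) For $1\le t\le H$, the partial gradient with respect to $z_{k,t}$ lies in $\mathcal W_{\beta_t}(\mathcal A)$.*

*(iii) Every omitted correction $\Gamma_{b,t,i}$, $b\ge k$, vanishes near $x$.*

*Proof.* We use induction over the queries.

*Blocks $b>k$.* By (i) at earlier queries and Lemma 4,

$$|c_b|\le1,\qquad\|(z_{b,1},\dots,z_{b,H})\|\le\delta/2.$$

Thus $a_{b,0}\le1$, and all label coordinates are strictly inside the cube of radius $\delta$. Near $x$, the corrections vanish and the modified links equal the true links. Their arguments at $x$ are at most $2<\tau$. So all links of these blocks vanish near $x$.

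*The labels of block $k$.* By (i) and (ii) at earlier queries and Lemma 4, each $z_{k,t}$ with $t\ge1$ is within $\delta/2$ of $\mathcal W_{\beta_t}(\mathcal A)$. Its label coordinates outside $\mathcal A$ are therefore less than $\delta$ in absolute value. Also,

$$\Big|\sum_{\omega\in\mathcal A}(y_{k,t})_\omega-\beta_ta_{k,t}\Big|\le(\sqrt J+\beta_t)\frac\delta2\le\beta_t,\qquad|\mathcal A|\delta\le\beta_0.\tag{13}$$

The vector $y_{k,0}$ is supported on $\mathcal A$ and satisfies (9). So the hypotheses of Lemma 1(c) hold for every link $t=0,\dots,H-1$. The gradients of these links lie in the subspaces required by (ii).

*The last link of block $k$.* By Cauchy–Schwarz and (13),

$$\sqrt{J\,M(y_{k,H})}\ge\sum_{\omega\in\mathcal A}\big((y_{k,H})_\omega-\delta\big)\ge\beta_H(a_{k,H}-4).$$

With (8), this gives $\sqrt{M(y_{k,H})}\ge a_{k,H}-4$. Since $|c_{k+1}|\le1$, the argument of $\phi$ in $\widetilde\phi_{k,H}$ is at most $6<\tau$. This link vanishes near $x$, which completes (i) and (ii).

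*The corrections of block $k$.* Lemma 6 applies by (i) in the earlier passes. For every $\omega\in\mathcal A$, it shows that $\mathcal S_{k,\omega}$ consists of indices already queried in this pass. The present index $i$ has not been queried in this pass, so it belongs to none of these sets. All label coordinates outside $\mathcal A$ are less than $\delta$ in absolute value. Lemma 2 now gives (iii). $\square$

### B.4 Completing the proof

By Lemma 7(iii), on $\mathcal E$ every reference answer equals the true answer. The two runs therefore coincide. By Lemma 7(i) and Lemma 4 for $\nu_{K+1}$, the output has $|c_{K+1}|\le1$. Lemma 5(c) bounds its error below by $\mu D_0^2/2$.

Finally, set

$$f_i(x)=\frac{\ell D^2}{\ell_0D_0^2}\,F_i\Big(\frac{D_0}Dx\Big).$$

These components are $\ell$-smooth on $\mathcal X$ and satisfy Assumption 1 with $G=2\ell D$. Their average has strong convexity parameter

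$$\frac{\ell\mu}{\ell_0}\ge\frac{c\,\ell}{n^{1/3}K^2\log^2(nK)}=\rho_K.$$

On $\mathcal E$, the error is at least $\frac{\ell\mu}{2\ell_0}D^2\ge\rho_KD^2/2$. $\square$

**Remark.** The instance also shows that the bound $\mathbb E\|g^k-\nabla f(x^k)\|^2\le24G^2/s_k$ in [1, Lemma 1], where $s_k$ is the batch size, cannot hold in general.

For $K=1$, the average $F$ is $C$-smooth, while $1/\mu$, $D_0$ and the Lipschitz constant of $F$ are polylogarithmic in $n$. Moreover $G=\widetilde{\mathcal O}(n^{1/3})$. Run HSGD with step-size $1/C$ and $\lceil\log^4n\rceil$ equal batches that are as large as one pass permits. The claimed bound would make the gradient errors $\widetilde{\mathcal O}(n^{-1/6})$ in root mean square. Exact projected steps contract distances by $1-\mu/C$, so the expected error of the last iterate would tend to zero. This contradicts the lower bound $\mu D_0^2/2=\tau T/4$ on $\mathcal E$.

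## C Proofs of Results in Section 4

We use the following bound, which does hold at adaptively chosen points.

**Lemma 8.** *Let $i_0,\dots,i_{n-1}$ be a uniformly random permutation, and let $k\le n/2$. Condition on $i_0,\dots,i_{k-1}$. If vectors $\xi_1,\dots,\xi_n$ determined by these indices sum to zero and have norms at most $G$, then the conditional mean of $\xi_{i_k}$ has norm at most $2kG/n$.*

*Proof.* The conditional mean equals $-\frac1{n-k}\sum_{j<k}\xi_{i_j}$. $\square$

### C.1 Proof of Theorem 2

Let $\eta$ be the step-size, $g^k=\nabla f_{i_k}(x^k)$, $\xi^k=g^k-\nabla f(x^k)$ and $e_k=\|x^k-x^*\|$. Smoothness and convexity give

$$f(x^{k+1})-f^*\le\langle g^k-\xi^k,x^{k+1}-x^*\rangle+\frac\ell2\|x^{k+1}-x^k\|^2.$$

The projection satisfies $2\eta\langle g^k,x^{k+1}-x^*\rangle\le e_k^2-e_{k+1}^2-\|x^{k+1}-x^k\|^2$. By Young's inequality,

$$f(x^{k+1})-f^*\le\frac{e_k^2-e_{k+1}^2}{2\eta}+\frac{\|\xi^k\|^2}{2(1/\eta-\ell)}+\langle\xi^k,x^*-x^k\rangle.$$

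By Lemma 8, the last term has expectation at most $4mGD/n$. Averaging over $k<m$ gives

$$\mathbb E[f(x^a)-f^*]\le\frac{\ell D^2}{2m}+\frac{GD}{\sqrt m}+\frac{4mGD}n.$$

Substituting $m=\lfloor n^{2/3}\rfloor$ proves the theorem. $\square$

### C.2 Proof of Theorem 3

**The inner method.** Let $h$ be the objective in (4), and let $p(z)$ be its minimizer. We first show that two passes halve the expected squared distance to $p(z)$.

If $n<2^{18}$, then $h$ has condition number at most $2$, and one projected full-gradient step suffices. Otherwise $\lambda\le\ell$, and we use Algorithm 1. With $e_k=\|x^k-p(z)\|$, smoothness gives

$$\|g^k-\nabla h(x^k)\|\le2\ell(e_k+e_0),\qquad\|g^k-\nabla h(p(z))\|\le4\ell(e_k+e_0).$$

The first bound holds for every possible index, and these deviations sum to zero over all indices. Use $p(z)=\Phi_{\mathcal X}(p(z)-\eta\nabla h(p(z)))$, strong convexity and Lemma 8. Conditionally on the past,

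$$\mathbb E\,e_{k+1}^2\le(1-2\eta\lambda)e_k^2+\eta\Big(\frac{16m\ell}n+32\eta\ell^2\Big)(e_k^2+e_0^2).$$

Both $16m\ell/n$ and $32\eta\ell^2$ are at most $\lambda/16$. Hence the right side is at most $(1-\eta\lambda)e_k^2+\eta\lambda e_0^2/8$. Since $m\eta\lambda\ge1$,

$$\mathbb E\,e_m^2\le\big(\exp(-1)+1/8\big)e_0^2\le e_0^2/2.$$

After $R$ repetitions, using at most $2R$ passes, the mean squared distance to $p(z)$ is at most $\varepsilon_R^2=4D^22^{-R}$.

**The outer method.** The envelope $f_\lambda(z)=\min_{x\in\mathcal X}\{f(x)+\frac\lambda2\|x-z\|^2\}$ is convex and $\lambda$-smooth on $\mathbb R^d$. It has gradient $\lambda(z-p(z))$ and attains its minimum $f^*$ at $x^*$.

We use [23, Proposition 2], which states the following for any convex $\lambda$-smooth function $\psi$ with minimizer $x^*$. If $z_0=x_0$ and

$$x_j=z_{j-1}-\lambda^{-1}\nabla\psi(z_{j-1})+\Delta_j,\qquad z_j=x_j+\frac{j-1}{j+2}(x_j-x_{j-1}),$$

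then

$$\psi(x_t)-\psi(x^*)\le\frac{2\lambda}{(t+1)^2}\Big(\|x_0-x^*\|+2\sum_{j\le t}j\|\Delta_j\|\Big)^2.$$

Apply this to $\psi=f_\lambda$, taking $x_j$ to be the inner approximation of $p(z_{j-1})$. Then compute an inner approximation $x'$ of $p(x_t)$, and output $x^a=\Phi_{\mathcal X}(x'-\nabla f(x')/\ell)$. The projected gradient inequality gives

$$f(x^a)\le f(p(x_t))+\frac\ell2\|x'-p(x_t)\|^2,$$

and $f(p(x_t))\le f_\lambda(x_t)$. Thus at most $2R(t+1)+1$ passes yield

$$\mathbb E[f(x^a)-f^*]\le\frac{4\lambda}{t^2}\|x_0-x^*\|^2+(4\lambda t^2+\ell)\varepsilon_R^2.\tag{14}$$

**Convex functions.** Let $R=\lceil\log_2(nK^4)\rceil$. If $K\ge8R$, take $x_0=0$ and $t=\lfloor(K-1)/(2R)\rfloor-1$. Then (14) gives the stated bound.

If $2\le K<8R$, spend one pass at the origin. The components

$$f_i(x)-\langle\nabla f_i(0)-\nabla f(0),x\rangle$$

have average $f$ and satisfy Assumption 1 with $G=2\ell D$. By Theorem 2, a second pass gives expected error $C\ell D^2n^{-1/3}$. This suffices because $K\le C\log(nK)$.

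**Strongly convex functions.** Take $t=\lceil4\sqrt{\lambda/\rho}\,\rceil$, and choose $R\le C\log(n\kappa\ell D^2/\epsilon)$ so that the last term of (14) is at most $\epsilon/4$. The first term is at most

$$\frac\rho4\|x_0-x^*\|^2\le\frac12\big(f(x_0)-f^*\big).$$

A run from the origin therefore has expected error at most $\rho D^2/4+\epsilon/4$. Each restart from the previous output halves the expected error and adds at most $\epsilon/4$. After $C\log(2\rho D^2/\epsilon)$ runs, the expected error is at most $\epsilon$. Since $t\le1+32n^{-1/6}\sqrt\kappa$, the bound on the number of passes follows. $\square$
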